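# Inverse Distillation of Inexact Masked Diffusion Teachers: Minimax Error with $k$ Teacher Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse-distilled Diffusion Language Models (IDLM) are trained with one teacher call per sample, and the loss identifies the data distribution when the teacher is exact. We determine how far this guarantee extends to masked diffusion teachers on $L$ tokens whose log-probabilities are all accurate to within $\eta\le1$. Let $\delta=\eta^2L$. We consider every population objective that sees the student through its output law and the teacher through $k$ calls per sample. Its error is the largest total variation distance between the teacher's sampling law and a student that scores at least as well as that law. For $\delta\le k\le L/8$, we prove that the minimax error is $(\Theta(\delta/k))^{(k+1)/2}$. For odd $k$, this rate is attained by a new family of data-free objectives whose first member is the IDLM loss. For large $\delta$, constant error takes $\Theta(\delta)$ calls for exponentially large vocabularies, and the same number up to a logarithm for every vocabulary. Thus IDLM is optimal up to a constant among one-call objectives, but no fixed number of calls suffices on long sequences at a fixed per-token accuracy.

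## 1 Introduction

Masked Diffusion Language Models (MDLM; Sahoo et al., 2024) generate text through many sequential calls to a denoiser. IDLM (Li et al., 2026) trains a few-step student without running this sampler. Each student sample is masked once and scored by the teacher and by a *fake* denoiser fitted to the student. Li et al. prove that, for an exact teacher, their idealized loss vanishes only at the data distribution. Gromadskii et al. (2026) treat the sequence-level loss and arbitrary teachers. They show that the loss upper-bounds the KL divergence from the student to the teacher's sampling law.

However, the predictions of a trained teacher need not be the conditionals of any distribution. The loss then has a positive minimum, and the upper bound does not imply that the teacher's law is preferred to other students. We ask how large the resulting error is, and whether a different objective could remove it.

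**Contributions.** For teachers with log-probability error at most $\eta\le 1$, and $\delta=\eta^2L$, we prove the following population-level results.

1. We give matching bounds $(\Theta(\delta/k))^{(k+1)/2}$ on the error of $k$-call objectives for $\delta\le k\le L/8$. Among one-call objectives, IDLM has the optimal order $\min\{\delta,1\}$ (§3.2).
2. We show that constant error needs $\Omega(\delta/\log\delta)$ calls for large $\delta$, and $\Omega(\delta)$ calls if the vocabulary is exponentially large. We also construct two teachers with the same IDLM loss and nearly disjoint sampling laws (§3.2).
3. We introduce higher-order inverse distillation losses that attain the rate for odd $k$ without access to data (§3.3).

## 2 Preliminaries

**Notations.** The vocabulary $\mathcal V$ has $N\ge2$ tokens. The data law $p^*$ has full support on $\mathcal V^L$, and $q$ is the student's output law. We write $H$ for entropy, $\mathrm{TV}$ for total variation distance, and $T_k(a)=\sum_{j=0}^k a^j/j!$.

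### 2.1 Masked Diffusion Language Models

**Sampling procedure.** A *context* $x_S$ consists of a set $S$ of revealed positions and their tokens. A teacher $f$ maps each context to strictly positive distributions $f^i(\cdot\mid x_S)$, one for each $i\notin S$. Its continuous-time sampler reveals the positions in a uniformly random order $\sigma$. The sampling law is therefore

$$p_f(x)=\mathbb E_\sigma f_\sigma(x),\qquad f_\sigma(x)=\prod_{m=1}^L f^{\sigma_m}(x_{\sigma_m}\mid x_{\sigma_{<m}}).$$

**Training loss.** With the standard likelihood weighting, the MDLM loss on a law $q$ equals $\mathcal L(f,q)=-\mathbb E_{x\sim q,\sigma}\log f_\sigma(x)$ (Ou et al., 2025). Its minimum over all denoisers is $H(q)$, attained by the conditionals of $q$. We call $\mathcal L(f,p^*)-H(p^*)$ the *excess loss*.

**Inexact teachers.** Fix $\eta\in(0,1]$ and put $\delta=\eta^2L$. A teacher is *$\eta$-accurate* if, for all $x_S$, $i$ and $v$,

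$$\bigl|\log f^i(v\mid x_S)-\log p^*(x_i=v\mid x_S)\bigr|\le\eta .$$

Its excess loss is then at most $\delta/2$ per sequence, as the proof of Lemma A.1 shows.

### 2.2 Inverse Distillation

The IDLM loss is the teacher's loss on student samples minus that of the best fake denoiser:

$$\mathcal L_{\rm IDLM}(q;f)=\mathcal L(f,q)-H(q)=-\mathbb E_{x\sim q,\sigma}[A],\qquad A=\log\frac{f_\sigma(x)}{q(x)} .$$

The quantity $A=\sum_{m=1}^L a_m$ adds up the teacher-over-fake advantages along one trajectory, where

$$a_m=\log f^{\sigma_m}(x_{\sigma_m}\mid x_{\sigma_{<m}})-\log q(x_{\sigma_m}\mid x_{\sigma_{<m}}).$$

For uniform $m$, the one-call estimate $La_m$ is unbiased for $A$.

## 3 Distillation with $k$ Teacher Calls

We first define the class of objectives (§3.1) and state its limits (§3.2). We then present the objectives that reach them (§3.3) and explain the hard instances (§3.4). Proofs are in Appendices A and B.

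### 3.1 Objectives and Their Error

**$k$-call objectives.** A *$k$-call objective* $J(q;f)\in\mathbb R$ is the expected output of a randomized procedure that knows $q$ and $p^*$ and queries the teacher at no more than $k$ contexts. Queries may be adaptive, and each returns the exact predictions at all masked positions. The objective is *data-free* if the procedure does not use $p^*$.

Since $q$ is known, fake models trained on student samples cost nothing. Averaging over a minibatch does not change $J$, so $k$ counts only the calls that interact within one term of the loss. The IDLM loss is a data-free one-call objective. So is any finite expected token-level divergence between the teacher and the fake model at a masked student sample.

**Error.** Define

$$\mathrm{err}(J)=\sup\bigl\{\mathrm{TV}(q,p_f):\ J(q;f)\le J(p_f;f)\bigr\},\qquad \mathcal E_k=\inf_J\mathrm{err}(J).$$

The supremum is over $p^*$, $\eta$-accurate $f$, and $q$. The infimum is over $k$-call objectives. Equivalently, $\mathrm{err}(J)$ is the worst outcome of minimizing $J$ exactly over a student class that contains $p_f$. It is zero exactly when $p_f$ is always the unique minimizer.

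### 3.2 Theoretical Limits

**Theorem 3.1 (Minimax error).** *For every $N\ge2$, $\eta\in(0,1]$ and $1\le k\le L/8$,*

$$\Bigl(10^{-6}\min\Bigl\{\frac{\delta}{k+1},1\Bigr\}\Bigr)^{\frac{k+1}2}\le\mathcal E_k\le9\Bigl(\frac{66\,\delta}{k+1}\Bigr)^{\frac{k+1}2}.$$

*The upper bound holds for all $k\ge1$. For odd $k$, it is satisfied by the data-free objective $J_k$ of §3.3, and $J_1=\mathcal L_{\rm IDLM}$.*

For $L\ge8$, IDLM thus has error $\Theta(\min\{\delta,1\})$. No change of divergence or time weighting improves this order with one call. Exact uniqueness requires more than $L/8$ calls for every $\eta>0$. With $L$ calls it holds for $\sum_xq(x)^2-2\,\mathbb E_{x\sim p_f}q(x)$, which runs the teacher's sampler.

The upper bound gives error $\varepsilon$ with $O(\delta+\log(2/\varepsilon))$ calls. The next theorem shows that the dependence on $\delta$ is needed even for a very weak guarantee.

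**Theorem 3.2 (Calls needed for constant error).** *For each $\gamma\in(0,1)$ there is a constant $C_\gamma$ such that, for $k\ge 1$ and $\eta\in(0,1]$, we have $\mathcal E_k\ge1-\gamma$ whenever*

- *(i) $N\ge2$ and $\delta\ge C_\gamma k\log(2k)$, or*
- *(ii) $N\ge(2L)^L$ and $\delta\ge C_\gamma k$.*

At fixed $\eta$, an objective therefore needs nearly as many calls per sample, up to a factor $O(\log L)$, as the teacher's own sampler.

**Corollary 3.3 (Perfect samplers and twin teachers).**

*(a) Under (i) or (ii), let $J$ be a data-free $k$-call objective. There are a data law $p^*$, a teacher $f$ with $p_f=p^*$ and excess loss at most $6\delta$, and a student $q$ such that $J(q;f)\le J(p^*;f)$ and $\mathrm{TV}(q,p^*)\ge1-\gamma$.*

*(b) Let $N\ge2$ and $L\ge8$. There are two $\eta$-accurate teachers for the same data law that give every student the same IDLM loss. For every generator and fake model, they also give the same expected mask-only update of Li et al. Their sampling laws are at distance at least $10^{-6}\min\{\delta/2,1\}$. If $\delta\ge C_\gamma$, the distance can be made at least $1-\gamma$.*

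In (a), an excess loss of $O_\gamma(k\log 2k)$ nats per *sequence* is enough, however long the sequence is. In (b), any student, including the common global minimizer, misses one of the two teachers by at least half the stated distance.

### 3.3 Higher-Order Inverse Distillation

For odd $k$, define

$$J_k(q;f)=-\,\mathbb E_{x\sim q,\sigma}\sum_{j=1}^k(k+1-j)\frac{A^j}{j!}.$$

For example, $J_3=-\mathbb E[3A+A^2+A^3/6]$. To estimate $J_k$, draw one pair $(x,\sigma)$ and independent uniform steps $m_1,\dots,m_k$. Then $L^ja_{m_1}\cdots a_{m_j}$ is unbiased for $A^j$. The $k$ contexts are nested maskings of one student sample, so the calls can run in parallel.

**Theorem 3.4 (Robust unique solution).** *Let $k$ be odd and let $f$ be any teacher. Put $W=\log(f_\sigma(x)/p_f(x))$ and $R(x)=\mathbb E_\sigma[e^W-T_k(W)]$. Then $J_k$ is convex in $q$, and every $q$ satisfies*

$$\mathrm{TV}(q,p_f)\le6\|R\|_{L^2(p_f)}+2\sqrt{\bigl(J_k(q;f)-J_k(p_f;f)\bigr)_+}.$$

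For an exact teacher $W=0$, so $p^*$ is the unique minimizer of each $J_k$.

### 3.4 Lower Bound Intuition

Reserve two positions. While exactly one is revealed, the mask pattern shows which came first. This is a fair coin that the teacher can read but the final text does not record.

One teacher nudges the remaining tokens toward the coin in two consecutive phases of sampling. Its twin nudges toward the coin in the first phase and against it in the second. A single call at a random mask sees a nudge of random sign in both cases. During sampling, however, the nudges add up for the first teacher and cancel for the second. With $k$ coins and $k+1$ phases, this difference can be hidden from any $k$ calls.

## 4 Related Works

**Inverse distillation.** The closest results are Theorem 3.1 of Li et al. (2026) and Proposition 1 of Gromadskii et al. (2026). The latter gives $\mathcal L_{\rm IDLM}(q;f)\ge\mathrm{KL}(q\|p_f)$, with equality when the teacher is the exact denoiser of its own law. Both concern one objective. Our lower bounds concern all objectives with a given number of calls.

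**Denoising losses and sampling laws.** Casado Noguerales et al. (2026) explain that the diffusion ELBO penalizes reverse processes even when their endpoint law is correct. Sun et al. (2026) construct a student denoiser that fits all forward-noised states but samples badly, because its sampler visits other states. In our setting the student's law is known exactly, and the difficulty lies in the teacher.

**Perturbative bounds.** Bamler et al. (2017) use odd-order Taylor polynomials of a log density ratio as variational bounds. We borrow this device. Our coefficients are chosen so that $T_k$ appears in the *derivative* of the loss, which is what locates the minimizer.

**Query lower bounds.** Anari et al. (2024), Xun and Price (2026), and Chen and Wang (2026) bound the rounds or calls needed to *produce a sample*. We allow unlimited training samples and restrict how calls interact. Our proof uses standard tools: $k$-wise indistinguishability (Bogdanov et al., 2016), locally independent sparse parities (Gallager, 1963; Bogdanov et al., 2002), and secret sharing (Shamir, 1979). The new step is to re-randomize the shares through the mask pattern, which makes whole families of teachers have exactly the same sampling law.

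## 5 Discussion and Conclusion

For inexact masked teachers, the accuracy of a distribution-matching objective is governed by the number of interacting teacher calls relative to $\eta^2L$. IDLM has the optimal order at one call. The objectives $J_k$ have the optimal rate at larger odd $k$ with $\delta\le k\le L/8$.

### 5.1 Limitations and Future Work

The results are worst-case statements about population objectives and the continuous-time masked sampler. We do not analyze the variance of the estimator of $J_k$, which may be large, and we report no experiments. Our upper bound for even $k$ uses $p^*$. For small vocabularies, a factor $\log\delta$ remains open at constant error.

The lower bounds do not cover losses on the student's intermediate states, auxiliary networks trained on teacher outputs, or information obtained from the teacher's weights.

## Appendix A. Proofs of the Upper Bounds

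We use Hoeffding's lemma throughout: if $X$ lies in an interval of length $2b$, then $\mathbb Ee^{\lambda X}\le e^{\lambda\mathbb EX+\lambda^2b^2/2}$.

### A.1 Proof of Theorem 3.4

**Step 1: Taylor polynomials.** Since $k$ is odd, Taylor's theorem gives $T_k(a)\le e^a$ for all $a$, and $T_{k-1}(a)\ge e^a$ for $a\le0$. Let $\psi(a)=e^a$ for $a\le0$ and $\psi(a)=T_{k-1}(a)$ for $a\ge0$. Then $\psi$ is positive and nondecreasing, and $\psi\le T_{k-1}=T_k'$. Moreover,

$$e^a\le2\psi(a)+2\bigl(e^a-T_k(a)\bigr).$$

This is immediate for $a\le0$. For $a>0$, write $e^a=T_{k-1}(a)+a^k/k!+(e^a-T_k(a))$ and use the AM–GM inequality in the form $\frac{a^k}{k!}\le\frac{a^{k-1}}{(k-1)!}+\frac{a^{k+1}}{(k+1)!}$. Since $\mathbb E_\sigma e^W=1$, we obtain

$$R\ge0,\qquad\mathbb E_\sigma T_k(W)=1-R,\qquad\mathbb E_\sigma\psi(W)\ge\tfrac12-R.\tag{1}$$

**Step 2: The derivative of the loss.** Let $B(a)=\sum_{j=1}^k(k+1-j)a^j/j!$. Comparing coefficients gives $B'-B=k+1-T_k$. We have $J_k(q;f)=k+\sum_xF_x(q(x))$, where

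$$F_x(y)=-y\Bigl(k+\mathbb E_\sigma B\bigl(\log\tfrac{f_\sigma(x)}y\bigr)\Bigr),\qquad F_x'(y)=1-\mathbb E_\sigma T_k\bigl(\log\tfrac{f_\sigma(x)}y\bigr),$$

and $F_x(0)=0$ by continuity. Since $T_k$ is increasing, $F_x$ is convex. Also $F_x'(p_f(x))=R(x)\ge0$, so $F_x(y)\ge F_x(p_f(x))$ whenever $y\ge p_f(x)$.

**Step 3: The cost of missing mass.** For $z\in[0,1)$ we have $-\log(1-z)\ge z$. Hence (1) gives

$$-F_x'\bigl((1-z)p_f(x)\bigr)\ge\mathbb E_\sigma[T_k(W)+z\psi(W)]-1\ge-R+z(\tfrac12-R).$$

Let $u=(1-q/p_f)_+\in[0,1]$. Integrate over $z\in[0,u(x)]$, and use Step 2 where $u(x)=0$. This yields

$$F_x(q(x))-F_x(p_f(x))\ge p_f(x)\bigl(\tfrac14u(x)^2-\tfrac32R(x)u(x)\bigr).$$

Summing over $x$ and applying Cauchy–Schwarz in $L^2(p_f)$,

$$J_k(q;f)-J_k(p_f;f)\ge\tfrac14\|u\|^2-\tfrac32\|R\|\,\|u\|.$$

Solve this quadratic inequality and use $\mathrm{TV}(q,p_f)=\mathbb E_{p_f}u\le\|u\|$. ∎

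### A.2 Proof of the Upper Bound in Theorem 3.1

**Lemma A.1 (Trajectory moments).** *Let $f$ be $\eta$-accurate and let $U=\log(f_\sigma(x)/p^*(x))$. For $|\lambda|\ge1$, both $\mathbb E_{p^*,\sigma}e^{\lambda U}$ and $\mathbb E_{p_f,\sigma}e^{\lambda W}$ are at most $e^{6\delta\lambda^2}$.*

*Proof.* Fix $\sigma$ and draw $x\sim p^*$. Then $U$ is a sum of $L$ increments in $[-\eta,\eta]$, and the exponential of each has conditional mean one. The conditional mean of an increment is at most $0$ by Jensen's inequality and at least $-\eta^2/2$ by Hoeffding's lemma. Applying that lemma again, for every real $\lambda$,

$$\mathbb E_{p^*,\sigma}e^{\lambda U}\le\exp\bigl(\tfrac\delta2(\lambda^2+\max\{-\lambda,0\})\bigr).\tag{2}$$

This proves the first bound. For $|\lambda|\ge1$, the function $t\mapsto t^{2(1-\lambda)}$ is convex, and $p_f/p^*=\mathbb E_\sigma e^U$. Cauchy–Schwarz and Jensen give

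$$\mathbb E_{p_f,\sigma}e^{\lambda W}=\mathbb E_{p^*,\sigma}\bigl[e^{\lambda U}(p_f/p^*)^{1-\lambda}\bigr]\le\bigl(\mathbb E_{p^*,\sigma}e^{2\lambda U}\;\mathbb E_{p^*,\sigma}e^{2(1-\lambda)U}\bigr)^{1/2}.$$

By (2), the logarithm of the right side is at most $\frac\delta4\bigl(4\lambda^2+4(1-\lambda)^2+2|\lambda|\bigr)\le6\delta\lambda^2$. ∎

Set $\lambda=\sqrt{(k+1)/(24\delta)}$. If $\lambda<1$, the claimed bound exceeds one. Otherwise the power series gives $|e^a-T_k(a)|\le\lambda^{-(k+1)}e^{\lambda|a|}$. For $X=U$ or $X=W$, under the respective law in Lemma A.1,

$$\mathbb E\bigl(e^X-T_k(X)\bigr)^2\le2\lambda^{-2(k+1)}e^{24\delta\lambda^2}=2\Bigl(\frac{24e\delta}{k+1}\Bigr)^{k+1}.\tag{3}$$

**Odd $k$.** By Jensen's inequality, (3) bounds $\|R\|^2$. Theorem 3.4 finishes the proof, since $6\sqrt2<9$ and $24e<66$.

**Even $k$.** Put $\Lambda(x)=\mathbb E_\sigma T_k(U)$. With norms in $L^2(p^*)$, define

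$$J(q;f)=\|q/p^*\|^2-2\,\mathbb E_q\Lambda=\|q/p^*-\Lambda\|^2-\|\Lambda\|^2.$$

This is a $k$-call objective, because powers of $U$ can be estimated as in §3.3. If $J(q;f)\le J(p_f;f)$, then

$$2\,\mathrm{TV}(q,p_f)\le\|(q-p_f)/p^*\|\le2\|p_f/p^*-\Lambda\|=2\bigl\|\mathbb E_\sigma[e^U-T_k(U)]\bigr\|,$$

and (3) applies. ∎

## Appendix B. Proofs of the Lower Bounds

We first build families of teachers that $k$ calls cannot distinguish. We then separate their sampling laws in three ways.

### B.1 Indistinguishable Teachers

**Keys.** Reserve $d$ disjoint *keys*, each a list of $h$ ordered pairs of positions. A pair $(i,i')$ has value $\mathbf 1[i\in S]-\mathbf 1[i'\in S]$. Let $\kappa_\ell(S)$ be the first nonzero value in list $\ell$, or $0$ if there is none.

The other $M=L-2dh$ positions carry *content*. Under $p^*$, key tokens are uniform and independent of everything else. All our teachers predict the uniform law at key positions.

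**Phases.** Choose $n$ and $w$ with $nw\le M/2$, and let $m_0=\lfloor M/4\rfloor$. A context with $m$ revealed content tokens is in *phase* $j\in\{1,\dots,n\}$ if

$$m_0+(j-1)w\le m<m_0+jw.$$

Choose sets $K_1,\dots,K_n\subseteq\{1,\dots,d\}$. For $s\in\{\pm1\}^n$, the *working sign* in phase $j$ is $s_j\prod_{\ell\in K_j}\kappa_\ell(S)$. Outside the phases it is $0$. The content predictions of the teacher $f_s$ will be a fixed function of the revealed content and the working sign.

**The code.** Define the multiplicative group

$$\mathcal C=\Bigl\{\Bigl(\prod_{\ell\in K_j}\epsilon_\ell\Bigr)_{j\le n}:\ \epsilon\in\{\pm1\}^d\Bigr\}.$$

We require the indicator vectors of any $k$ of the sets $K_j$ to be linearly independent over $\mathbb F_2$. Then any $k$ coordinates of a uniform element of any coset of $\mathcal C$ are independent uniform signs.

**Lemma B.1 (Indistinguishability).** *The law $p_{f_s}$ depends only on the coset $s\mathcal C$. If $P$ and $P'$ are the laws of two cosets, then every $k$-call objective has an $s$ and a $q$ with $\{q,p_{f_s}\}=\{P,P'\}$ and $J(q;f_s)\le J(p_{f_s};f_s)$.*

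*Proof.* Let $\tau_\ell$ exchange the two positions of every pair in key $\ell$. It negates $\kappa_\ell$ and preserves the other keys and the content positions. Let $s^\ell$ be $s$ with the signs at $\{j:\ell\in K_j\}$ flipped. Predictions ignore the values of key tokens, so

$$(f_s)_{\tau_\ell\circ\sigma}(x)=(f_{s^\ell})_\sigma(x).\tag{4}$$

The order $\tau_\ell\circ\sigma$ is uniform, and these flips generate $\mathcal C$. This proves the first claim.

Each reply depends on at most one coordinate of $s$, whose index is determined by the context. For fixed internal randomness, the procedure's output is therefore a decision tree of depth at most $k$ in $s$. Its mean is the same on every coset.

In particular, $J(P';f_s)-J(P;f_s)$ has the same mean on both cosets. If this mean is nonpositive, some teacher with law $P$ scores $P'$ at least as well as $P$. Otherwise some teacher with law $P'$ prefers $P$. ∎

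It remains to find $\eta$-accurate families with large $\mathrm{TV}(P,P')$. Generate $\sigma$ from independent uniform reveal times in $[0,1]$. Let $t_-$ and $t_+$ be the times of content reveals number $m_0+1$ and $m_0+nw$.

**Lemma B.2 (Stable keys).** *We have $\mathbb E(t_+-t_-)\le nw/M$, and $[t_-,t_+]\subseteq[\frac18,\frac78]$ except with probability $2e^{-M/32}$. Condition on content times satisfying this inclusion, and fix a closed interval $I\subseteq[t_-,t_+]$. Each key is nonzero and constant on $I$, except with probability $(4/5)^h+10|I|$.*

*Proof.* The expectation equals $(nw-1)/(M+1)$. If the inclusion fails, more than $M/4$ content times lie in $[0,\frac18]$ or more than $M/4$ lie in $[\frac78,1]$. Hoeffding's inequality bounds each event by $e^{-M/32}$.

At the left endpoint $t$ of $I$, each pair is nonzero with probability $2t(1-t)>1/5$. So the key is zero there with probability at most $(4/5)^h$. It changes during $I$ only if, for some $g$, its first $g-1$ pairs are zero at $t$ and a member of pair $g$ is revealed in $I$. This has probability at most $\sum_{g\ge1}(4/5)^{g-1}\,2|I|=10|I|$. ∎

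**Setting for B.2 and B.3.** Take $d=k$, $n=k+1$ and $K_j=\{j-1,j\}\cap\{1,\dots,k\}$. Any $k$ of these sets are linearly independent, and $\mathcal C=\{s:\prod_js_j=1\}$. Let $P$ and $P'$ be the laws of $\mathcal C$ and its complement.

Fix a map $\chi:\mathcal V\to\{\pm1\}$ and a full-support law $\mu$ with $\mathbb E_\mu\chi=0$. Under $p^*$, content tokens are independent with law $\mu$. Teachers predict $\mu(v)(1+b\chi(v))$ at every masked content position, with a context-dependent bias $|b|\le\eta/2$. Such teachers are $\eta$-accurate. Let $Z_m$ be the sum of $\chi$ over the first $m$ revealed content tokens. The final sum $Z_M$ is a function of the output.

### B.2 Proof of the Lower Bound in Theorem 3.1

Take $h=1$ and $w=\lfloor M/(2n)\rfloor$. Since $k\le L/8$, we have $M\ge3L/4$, $w\ge1$ and $w\ge M/(4n)$. Let $b$ be the working sign times $\beta=\min\{\eta/2,w^{-1/2}\}$.

Fix $\sigma$. Along this order, key $\ell$ takes only the value $0$ and one sign $\epsilon_\ell$. Hence phase $j$ has $w_j\le w$ reveals with bias $\beta s_j'$, where $s_j'=s_j\prod_{\ell\in K_j}\epsilon_\ell$. All other reveals are unbiased. The counts $w_j$ do not depend on $s$, and $\prod_js_j'=\prod_js_j$.

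Put $\omega=\arctan(w^{-1/2})$ and write $\cos\omega+\mathrm i\beta\sin\omega=\rho e^{\mathrm i\varphi}$. Content tokens are independent given $\sigma$, so

$$\mathbb E[e^{\mathrm i\omega Z_M}\mid\sigma]=(\cos\omega)^{M-\sum_jw_j}\prod_j\rho^{w_j}e^{\mathrm is_j'w_j\varphi}.$$

Multiply by $\prod_js_j$ and average over uniform $s$ and $\sigma$:

$$\tfrac12(\mathbb E_P-\mathbb E_{P'})e^{\mathrm i\omega Z_M}=\mathrm i^n\,\mathbb E_\sigma\Bigl[(\cos\omega)^{M-\sum_jw_j}\prod_j\rho^{w_j}\sin(w_j\varphi)\Bigr].\tag{5}$$

The left side has modulus at most $\mathrm{TV}(P,P')$. On the right, $\varphi=\arctan(\beta/\sqrt w)$ satisfies $\frac\pi4\beta\sqrt w\le w\varphi\le1$. Every sine is therefore nonnegative, and $\sin(w\varphi)\ge\beta\sqrt w/2$. Also $\rho\ge\cos\omega$ and $(\cos\omega)^M\ge e^{-M/(2w)}\ge e^{-2n}$.

All $w_j$ equal $w$ if every key has one position revealed before $t_-$ and the other after $t_+$. The moments of uniform order statistics give

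$$\mathbb E[t_-(1-t_+)]=\frac{(m_0+1)(M+1-m_0-nw)}{(M+1)(M+2)}\ge\frac1{16}.$$

By Jensen's inequality, this event has probability $\mathbb E(2t_-(1-t_+))^k\ge8^{-k}$. Thus (5) yields

$$\mathrm{TV}(P,P')\ge\Bigl(\frac{\beta^2w}{256e^4}\Bigr)^{n/2}.$$

Finally, $\beta^2w\ge\frac3{64}\min\{\delta/n,1\}$ and $3/(64\cdot256e^4)>10^{-6}$. Lemma B.1 completes the proof. ∎

### B.3 Proof of Theorem 3.2(i)

Write $C=C_\gamma$ and $\xi=\gamma/1000$. Decreasing $\eta$ only shrinks the class of teachers, so assume $\delta=Ck\log(2k)$. Take $h=\lceil5\log(k/\xi)\rceil$ and $w=\lfloor\xi M/n\rfloor$. Since $L\ge\delta$, for large $C$ we have

$$M\ge L/2,\qquad2e^{-M/32}\le\xi,\qquad w\ge\xi L/(4n)\ge1.\tag{6}$$

**Step 1: Good orders.** Call $\sigma$ *good* if each key $\ell$ is nonzero and constant from the first content reveal of phase $\ell$ to the last of phase $\ell+1$. These intervals have total length at most $2(t_+-t_-)$. By Lemma B.2, $\sigma$ is good except with probability $\xi+k(4/5)^h+20\xi\le22\xi$. On a good order, the working sign in phase $j$ is a constant $s_j'$, and $\prod_js_j'=\prod_js_j$.

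**Step 2: The teacher.** Put $\alpha=\eta/4$ and $D=\alpha w$. The teacher steers $Z_m$ along a path $y_m$ with $y_0=0$. The increment $y_{m+1}-y_m$ is $\alpha s_j'$ in phase $j$ and $0$ outside the phases.

Each completed phase moves the path by $\pm D$. Modulo $2D$, the path therefore equals $0$ before the phases and $nD$ after them. At offset $r$ within phase $j$, it equals $(j-1)D+\alpha rs_j'$. These expressions involve only $m$ and the current working sign, so they can be evaluated at every context, including those with working sign $0$.

Let $\widehat Y_m\in[-D,D)$ be the resulting residue of $Z_m-y_m$, and set

$$b=(y_{m+1}-y_m)-\alpha\operatorname{sgn}\widehat Y_m,\qquad\operatorname{sgn}0=1.$$

This rule has the form required in B.1, and $|b|\le\eta/2$.

**Step 3: Tracking.** Fix a good order and let $Y_m=Z_m-y_m$. While $|Y_m|<D$, we have $Y_m=\widehat Y_m$. The next increment then has mean $-\alpha\operatorname{sgn}Y_m$ and lies in an interval of length $2$. By Hoeffding's lemma,

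$$\mathbb E[\cosh(\alpha Y_{m+1})\mid\text{past}]\le\tfrac12\bigl(e^{\alpha|Y_m|-\alpha^2/2}+e^{-\alpha|Y_m|+3\alpha^2/2}\bigr)\le\cosh(\alpha Y_m)+\alpha^2,$$

where the last step uses $\alpha\le1/4$. Stopping when $|Y_m|\ge D$ and using (6) gives

$$\Pr\bigl[\max_m|Y_m|\ge D\bigr]\le\frac{1+\alpha^2M}{\cosh(\alpha^2w)}\le2(1+\delta)(2k)^{-\xi C/128}.$$

For large $C$, this is at most $\xi$ for all $k\ge1$.

**Step 4: Decoding.** Except with probability $23\xi$, we have $|Z_M-D\sum_js_j'|<D$. Modulo $4$, the sum $\sum_js_j'$ equals $n$ for one coset and $n+2$ for the other. The two resulting sets of values of $Z_M$ are disjoint. Hence $\mathrm{TV}(P,P')\ge1-46\xi$, and Lemma B.1 applies. ∎

### B.4 Proof of Theorem 3.2(ii)

The logarithm in B.3 arises because every phase must succeed. We remove it with a code that tolerates errors and a data law that records each phase separately.

**Step 1: The code.** Take $d=1000k$ and $n=4d$. For each $j$, draw four independent uniform elements of $\{1,\dots,d\}$, and let $K_j$ contain those drawn an odd number of times. The indicator vectors of $u$ given sets sum to zero only if their $4u$ draws can be matched into equal pairs. This has probability at most $(4u/d)^{2u}$. Since

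$$\sum_{u=1}^k\binom nu\Bigl(\frac{4u}d\Bigr)^{2u}\le\sum_{u=1}^k\Bigl(\frac{64eu}d\Bigr)^u<1,$$

some choice has the required independence.

A uniform sign vector lies within Hamming distance $n/5$ of $\mathcal C$ with probability at most $2^de^{-0.18n}<1$. So there are two cosets at distance greater than $n/5$. Let $P$ and $P'$ be their laws.

Take $\xi=\gamma/1000$, $h=\lceil5\log(1/\xi)\rceil$ and $w=\lfloor\xi M/n\rfloor$. Since $L\ge\delta\ge C_\gamma k$, (6) holds for large $C_\gamma$.

**Step 2: The data.** Choose a prime $Q\in(L,2L]$, embed $\mathbb F_Q^M$ in $\mathcal V$, and label the content positions $1,\dots,M$. Draw independent polynomials $g_1,\dots,g_M$ over $\mathbb F_Q$. The polynomial $g_m$ has degree less than $m$, uniform nonconstant coefficients, and an independent uniform constant term in $\{\pm1\}$. Let $p_0$ be the law of the content tokens $x_i=(g_m(i))_{m\le M}$.

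By interpolation, any $m-1$ tokens are jointly independent of $g_m(0)$, and any $m$ tokens determine it. To obtain full support, use the content law $p_\varepsilon=(1-\varepsilon)p_0+\varepsilon\,\mathrm{Unif}(\mathcal V^M)$.

**Step 3: The teacher.** Consider a context with $m-1$ revealed content tokens and a masked content position $i$. For a candidate token $v$ at $i$, let $\chi(v)$ be the interpolated value of $g_m(0)$. Set $\chi(v)=0$ if this value is undefined or is not $\pm1$. Let $\bar\chi$ be its conditional mean under $p_\varepsilon$. The teacher predicts

$$p_\varepsilon(x_i=v\mid\text{revealed content})\,\bigl(1+b(\chi(v)-\bar\chi)\bigr),$$

where $b$ is $\eta/4$ times the working sign. This teacher is $\eta$-accurate and has the form required in B.1.

As $\varepsilon\to0$, the predictions converge on all contexts of positive $p_0$-probability, with $\bar\chi\to0$. The limiting sampler never leaves those contexts, so the sampling laws converge. It therefore suffices to prove $\mathrm{TV}(P,P')>1-\gamma$ in the limit.

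**Step 4: Decoding.** In the limit, content reveal number $m$ fixes the sign $g_m(0)$ with conditional mean $b$. Given $\sigma$, these signs are independent, and the output determines all of them.

Let $\epsilon_\ell$ be the value of key $\ell$ at time $t_-$, replacing $0$ by $1$. Put $s_j'=s_j\prod_{\ell\in K_j}\epsilon_\ell$, so that $s'\in s\mathcal C$. Estimate $s_j'$ by the majority of the $w$ signs fixed in phase $j$. Apply Lemma B.2 with $I=[t_-,t_+]$ to the at most four keys in $K_j$, and Hoeffding's inequality to the majority. The estimate is wrong with probability at most

$$\xi+4(\xi+10\xi)+e^{-\eta^2w/32}\le46\xi,$$

because $\eta^2w\ge\xi C_\gamma/16000$ and $C_\gamma$ is large.

By Markov's inequality, fewer than $n/10$ estimates are wrong, except with probability $460\xi$. On that event the output identifies the coset. Hence $\mathrm{TV}(P,P')\ge1-920\xi>1-\gamma$. Choose $\varepsilon>0$ small enough and apply Lemma B.1. ∎

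### B.5 Proof of Corollary 3.3

**(a)** Take the teacher $f$ and the student $q$ that Lemma B.1 supplies in B.3 or B.4. A data-free objective does not change if we now declare $p_f$ to be the data law. By Jensen's inequality and Lemma A.1, applied with the original data law, the new excess loss is

$$\mathbb E_{p_f,\sigma}[-W]\le\log\mathbb E_{p_f,\sigma}e^{-W}\le6\delta.$$

**(b)** Use B.2 or B.3 with $k=1$, and take one teacher from each coset. By (4), $\mathcal L_{\rm IDLM}(q;f_s)$ is constant on each coset. The two coset means agree by the proof of Lemma B.1, so the loss does not depend on $s$.

The mask-only update differentiates through the generator's soft targets and holds the sampled context fixed. The teacher enters its expectation only through sums

$$\sum_{S\not\ni i}c_{|S|}\log f_s^i(v\mid x_S),$$

with weights $c_{|S|}$ that do not depend on the teacher. For a key position $i$, these sums do not involve $s$. For a content position $i$, the substitution $S\mapsto\tau_\ell S$ shows that they are constant on each coset. They are also one-call expectations, so their two coset values agree. ∎
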